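# Signed directed acyclic graphs and the limits of adjustment for measured confounding

Claude

*Autonomous unpublished manuscript*

**Summary.** Signs on the edges of a causal directed acyclic graph can determine the direction of confounding bias. We ask when they allow the bias to be removed once the confounders are measured. The treatment is binary with propensity score bounded away from 0 and 1, the outcome is bounded, and the covariates are real-valued with no smoothness assumed. For graphs in which every covariate is a parent of both treatment and outcome, we give a necessary and sufficient graphical condition for uniformly consistent estimation of the average causal effect. When it holds, subclassification converges at a polynomial rate. When it fails, the limiting minimax error is attained by discarding the covariates. For general graphs we give a sufficient condition, which holds whenever all unblocked back-door paths have the same sign. Finally, with $d$ independent binary confounders, positive edges and $\exp\{o(\sqrt d)\}$ observations, the upper bound supplied by the sign of the bias cannot be improved asymptotically in the worst case.

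*Keywords:* Causal inference; Confounding; Directed acyclic graphs; Minimax lower bounds; Monotonic effects; Subclassification.

## 1. Introduction

VanderWeele and Robins (2010), building on Wellman (1990), attached signs to the edges of causal directed acyclic graphs and derived rules for the signs of effects, covariances and biases. We use the theorem numbers of their preprint. By their Theorem 5, the crude contrast is an upper bound for the effect of a binary treatment when all unblocked back-door paths are positive. The obvious way to improve on that bound is to measure the confounders and adjust for them. Adjustment identifies the effect, but Robins and Ritov (1997) showed that identification does not yield a uniformly consistent estimator when the propensity score and the outcome regression are unrestricted. Zeng et al. (2024) quantify this difficulty for discrete covariates.

Monotonicity is known to help when the law of the covariates is suitably restricted. Monotone functions can be learned under product distributions (Bshouty and Tamon, 1996; Harms and Yoshida, 2022; Black, 2024), densities bounded above and below (Han et al., 2019), and high-temperature Ising models (Chandrasekaran et al., 2026). A signed graph implies none of these restrictions.

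This paper studies what the signs achieve on their own. When no edge from a covariate to the treatment or the outcome has been excluded, we determine exactly which signed graphs permit uniformly consistent estimation. We know of no earlier criterion of this kind. It covers cases in which neither the propensity score nor the outcome regression can itself be estimated uniformly.

We first fix the model. Let $G$ be a directed acyclic graph with a treatment $A\in\{0,1\}$, an outcome $Y\in[0,1]$ and real-valued nodes $X_1,\dots,X_d$, listed so that ancestors precede descendants. Each node is a Borel function of its parents and its own error, and the errors are independent. Each edge is labelled $+$, $-$ or $?$, and we identify $\pm$ with $\pm1$.

A positive edge is a weak positive monotonic effect: with the other parents fixed, the child is stochastically non-decreasing in that parent. Negative edges are defined analogously. An edge labelled $?$ is unsigned and imposes no restriction. Any edge is allowed to have no effect. The equations are defined for all real values of the $X_j$; an equation given on finite ranges is extended by rounding its arguments, which preserves monotonicity.

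Throughout, $G$ contains an unsigned edge $A\to Y$ and, for a fixed $\eta\in(0,1/2)$,
$$\eta\le \mathrm{pr}(A=1\mid pa_A)\le1-\eta .$$
Write $Y_a$ for the outcome under the intervention $A=a$, and let $\tau=E(Y_1-Y_0)$. The minimax error is
$$R_n(G)=\inf_{\hat\tau}\ \sup\ E|\hat\tau-\tau| ,$$
where $\hat\tau$ is based on $n$ independent observations of all nodes and the supremum is over all the models just described.

As an example, let $A$ be surgery, $Y$ death, $X_1$ age and $X_2$ severity of disease. Suppose that both covariates raise mortality, that severity makes surgery more likely and that age makes it less likely. Nothing is assumed about their joint law, so $X_1\to X_2$ is unsigned. The back-door paths disagree, and the direction of the bias is unknown. We will see that nevertheless $R_n(G)\to0$. If instead age made surgery more likely, no sample size would suffice.

Section 2 defines the perturbations of a signed graph. Section 3 gives the lower bound, and section 4 the matching positive result. Section 5 treats graphs with missing edges, and section 6 concerns many confounders. Proofs not given in the text are in the Appendix.

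## 2. Perturbations of a signed graph

Our criterion concerns the directions in which the $X_j$ can move together when one of them is disturbed.

*Definition 1 (Perturbation).* A non-zero vector $\delta\in\{-1,0,1\}^d$ is a perturbation if every $X_j$ with $\delta_j\ne0$, except the first, has a parent $X_i$ such that $\delta_i\neq0$ and the edge $X_i\to X_j$ is unsigned or has sign $\delta_i\delta_j$. The first $X_j$ with $\delta_j\ne0$ is the source.

*Definition 2 (Ambiguous Perturbation).* A perturbation is ambiguous at $A$ if, among the edges $X_i\to A$ with $\delta_i\ne0$, either one is unsigned or two have opposite values of $\delta_i\,\mathrm{sign}(X_i\to A)$. Ambiguity at $Y$ is defined in the same way. A perturbation that is ambiguous at both is doubly ambiguous.

*Definition 3 (Saturated Graph).* The graph is saturated if every $X_j$ is a parent of both $A$ and $Y$. The edges among the $X_j$, and all labels other than that of $A\to Y$, are arbitrary.

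*Remark 1.* Definition 1 resembles sign propagation in qualitative probabilistic networks (Wellman, 1990; Druzdzel and Henrion, 1993). Here, however, a node that could move in either direction must be assigned one of them, and the same assignment is used at $A$ and at $Y$.

The definition is explained by the standard quantile construction. In a signed graph on $X_1,\dots,X_d$, replace each equation by the conditional quantile function of the node, evaluated at an independent uniform variable $U_j$. This represents the law of $X=(X_1,\dots,X_d)$ as that of $\Phi(U)$, with $U$ uniform on $(0,1)^d$. Each new equation is monotone in each signed parent.

*Lemma 1.* If $u$ and $\tilde u$ differ in one coordinate and $\Phi(u)\ne\Phi(\tilde u)$, then the vector of signs of $\Phi(\tilde u)-\Phi(u)$ is a perturbation.

## 3. Ambiguous perturbations and the failure of adjustment

Let
$$\omega=\frac{1-2\eta}{2(1-\eta)} .$$

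*Theorem 1.* If $G$ has a doubly ambiguous perturbation then, for every $n$,
$$\omega\le R_n(G)\le\omega+n^{-1/2}.$$
The upper bound is achieved by an estimator that uses only $A$ and $Y$.

The theorem does not require saturation. Its lower bound places a random-function construction of the kind used by Robins and Ritov (1997) inside the signed model. Its upper bound uses the midpoint of worst-case bounds like those of Manski (1990).

*Remark 2.* In the models used for the lower bound, every signed edge is a monotonic effect for each individual. Strengthening weak monotonic effects to monotonic effects therefore does not help. Nor does requiring a joint density for $X$: we may add to each $X_j$ an independent uniform error on $(-1/3,1/3)$, which its children remove by rounding.

*Example 1.* Let $X_1\to X_2$ be negative, and let the four edges from $X_1,X_2$ to $A,Y$ be positive. The perturbation $(1,-1)$ is doubly ambiguous. Thus $R_n(G)\ge\omega$, although there are only two confounders, both are measured, and every edge leaving them is signed.

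## 4. Subclassification and a complete criterion

In a saturated graph, a doubly ambiguous perturbation is the only obstruction. To show this we use subclassification (Cochran, 1968), with a different number of classes for each covariate.

Call a partition of the real line $L$-fine for $X_j$ if it consists of at most $4L$ intervals, each of which is a single point or has probability at most $1/L$. For $s\in\{+,-,?\}^d$, call a Borel function $f:\mathbb R^d\to[0,1]$ $s$-monotone if it is non-decreasing in $x_i$ when $s_i=+$ and non-increasing in $x_i$ when $s_i=-$.

*Lemma 2.* For each $d$ there is $k_d\ge1$ with the following property. For every $\varepsilon\in(0,1]$ there are positive integers $L_1,\dots,L_d\le(2/\varepsilon)^{k_d}$, depending only on $d$ and $\varepsilon$, for which the statement below holds.

Let $G$ be saturated with no doubly ambiguous perturbation, and let $s$ and $t$ be the labels of the edges from the $X_j$ to $A$ and to $Y$. In any model on $G$, let $Z_j$ be the class of $X_j$ in an $L_j$-fine partition. Then, for every $s$-monotone $f$ and $t$-monotone $h$,
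$$E\big|\mathrm{cov}\{f(X),h(X)\mid Z_1,\dots,Z_d\}\big|\le\varepsilon .$$

The lemma does not say that either function is nearly constant within strata. Both may vary greatly, but their variations are nearly uncorrelated. This gives our main result.

*Theorem 2.* Let $G$ be saturated. Then $R_n(G)\to0$ if and only if $G$ has no doubly ambiguous perturbation. In that case a subclassification estimator achieves
$$R_n(G)\le C\eta^{-1}n^{-c},$$
where $C,c>0$ depend only on $d$. Otherwise $R_n(G)\to\omega$.

*Remark 3.* The estimator uses the ordering of the covariates but not the signs. It divides earlier covariates much more finely than later ones. This controls the dependence that conditioning on a later covariate can induce among its ancestors.

*Example 2.* In the surgery example, $s=(-,+)$ and $t=(+,+)$. Up to overall sign, the perturbations are $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. Only the third is ambiguous at $A$, and only the fourth at $Y$. The effect can therefore be estimated uniformly over all joint laws of age and severity. Yet the signs leave the propensity score unrestricted on the support when $X_2=X_1$, and do the same for the outcome regression when $X_2=-X_1$. If $s=(+,+)$ instead, then $(1,-1)$ is doubly ambiguous.

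This example is as far as one can go without assumptions on the law of the covariates.

*Corollary 1.* Let $G$ be saturated, with $d\geq1$ and an unsigned edge between every two covariates. Then $R_n(G)\to0$ in exactly two cases:

1. $d=1$, and at least one of the two edges leaving $X_1$ is signed;
2. $d=2$, and the four edges from the covariates to $A$ and $Y$ are signed, with negative product.

To see this, note that every non-zero $\delta$ is now a perturbation. The case $d=1$ is immediate. A vector supported on two given covariates can be made doubly ambiguous unless their four edges are signed with negative product. That exception cannot hold for all three pairs among three covariates.

## 5. Common causes and graphs with missing edges

We now allow missing edges and intermediate variables. Let $G^\circ$ be $G$ with the edges leaving $A$ and $Y$ deleted. In this section directed paths are taken in $G^\circ$.

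*Definition 4 (Common Cause; Ambiguous Node).* A node is a common cause if it has directed paths to $A$ and to $Y$ that share only their first node. A node $V$ is ambiguous for $W$ if some directed path from $V$ to $W$ contains an unsigned edge, or if two such paths have opposite signs. The sign of a path is the product of the signs of its edges.

*Theorem 3.* (a) If no common cause is ambiguous for both $A$ and $Y$, then $R_n(G)\le C\eta^{-1}n^{-c}$. The constants depend only on the number of common causes, and only $A$, $Y$ and the common causes need be measured.

(b) Suppose that no node is ambiguous for any $X_j$. Then the condition in (a) is also necessary for $R_n(G)\to0$, and $R_n(G)\to\omega$ when it fails.

Thus it suffices that the path rule of VanderWeele and Robins signs one of the two effects of each common cause. Which of the two it signs may differ from one common cause to another. The hypothesis of their Theorem 5, with an empty conditioning set, is a special case.

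*Corollary 2.* If all back-door paths from $A$ to $Y$ without colliders are positive, or all are negative, then the conclusion of Theorem 3(a) holds.

Example 2 shows that the condition in (a) is not necessary in every graph, since $X_1$ is there ambiguous for both $A$ and $Y$. The next example shows that saturation cannot simply be dropped from Theorem 2.

*Example 3.* Take nodes $S,T,M$, with $S\to M$ and $S\to Y$ unsigned, $T\to M$ and $M\to A$ positive, and $T\to A$ negative. A perturbation that is ambiguous at $Y$ has source $S$. It leaves $T$ unchanged, so it is not ambiguous at $A$. Nevertheless $R_n(G)\ge\omega$ for every $n$, as shown in Appendix A.2. The node $M$ can pass information about $S$ to $A$ while concealing it behind an unknown function of $T$.

## 6. The sign of the bias with many confounders

Even when adjustment succeeds eventually, it may need a very large sample to improve on the sign of the bias. Let $G_d$ be the saturated graph with no edges among the covariates and with positive edges from them to $A$ and $Y$. Theorem 5 of VanderWeele and Robins gives
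$$\tau\le\Delta=E(Y\mid A=1)-E(Y\mid A=0),$$
and $\Delta$ can be estimated without the covariates.

*Theorem 4.* Consider the models on $G_d$ in which the covariates are fair coins. Suppose that $k=\lceil\log_2(dn^2)\rceil$ satisfies $1\le k\le\sqrt d$. Let $B$ be a statistic based on $n$ complete observations such that $\mathrm{pr}(B\ge\tau)\ge1-\gamma$ in all these models. Then in one of them $Y_1=Y_0$, $\Delta\le1-2\eta$, and
$$\mathrm{pr}\{B\ge(1-4k^2/d)(1-2\eta)\}\ge1-\gamma-1/d .$$

When $d\to\infty$ and $\log n=o(\sqrt d)$, every valid upper confidence bound can thus be forced up to $\{1-o(1)\}\Delta$, even though the treatment has no effect and all confounders are measured. The proof adapts the random monotone functions of Talagrand (1996), which Black (2024) uses in a similar way for lower bounds on monotonicity testing.

## 7. Discussion

Signs can determine the direction of a bias, and they can make adjustment uniformly reliable. The path condition used for the first purpose suffices for the second, but is not necessary for it. In saturated graphs the second property has an exact graphical description, and the limiting minimax error is either $0$ or $\omega$.

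Two questions remain open. We do not have a necessary and sufficient condition for every unsaturated graph. Also, the exponent $c$ obtained in Theorem 2 decreases very rapidly with $d$, and we do not claim that it is optimal.

## Appendix A

### A.1. Proof of lemma 1

Let $u$ and $\tilde u$ differ in coordinate $i$, and let $\delta$ be the vector of signs. The first node to change is $X_i$. Suppose that a later node $X_j$ changes but has no parent as in Definition 1. Then each changed parent $X_l$ has an edge to $X_j$ of sign $-\delta_l\delta_j$. Changing these parents one at a time moves $X_j$ weakly in direction $-\delta_j$, a contradiction.

### A.2. Proof of theorem 1 and of the claim in example 3

*Upper bound.* Let $m=E\{AY+(1-A)(1-Y)\}$. Given its parents, $A$ is independent of $(Y_0,Y_1)$ and takes each value with probability at most $1-\eta$. Hence
$$m\le(1-\eta)(1+\tau),\qquad 1-m\le(1-\eta)(1-\tau).$$
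These inequalities say that $|\tau-(m-1/2)/(1-\eta)|\le\omega$. Replacing $m$ by a sample mean adds at most $n^{-1/2}$ to the expected error.

*Lower bound.* Consider three types of individual.

| Type | Probability | Propensity | $(Y_0,Y_1)$ |
|---|---|---|---|
| 0 | $1/\{4(1-\eta)\}$ | $\eta$ | $(1,1)$ |
| 1 | $\omega$ | $1/2$ | $(0,1)$ |
| 2 | $1/\{4(1-\eta)\}$ | $1-\eta$ | $(0,0)$ |

In this population $(A,Y)$ is uniform on $\{0,1\}^2$ and the effect is $\omega$. Replacing each $Y_a$ by $1-Y_a$ gives a second population, with the same law of $(A,Y)$ and effect $-\omega$.

Let $\delta$ be doubly ambiguous and let $W$ be uniform on $\{1,\dots,N\}$. Set the source $X_j$ equal to $\delta_jW$. For every other $j$ with $\delta_j\neq0$, set $X_j=\delta_i\delta_jX_i$, where $X_i$ is a parent supplied by Definition 1. Set the remaining $X_j$ to zero. These equations respect the signs and give $X=\delta W$.

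Any function $p:\{1,\dots,N\}\to[\eta,1-\eta]$ of $W$ can now serve as the propensity score. This is immediate if some edge $X_i\to A$ with $\delta_i\ne0$ is unsigned. Otherwise there are edges $X_i\to A$ and $X_j\to A$ with signs $\delta_i$ and $-\delta_j$. We then use $\phi(\delta_iX_i,\delta_jX_j)$, where
$$\phi(v,w)=\begin{cases}1-\eta,&v>w,\\ p(v),&v=w,\\ \eta,&v<w.\end{cases}$$
This is non-decreasing in $v$ and non-increasing in $w$, as required. Generate $A$ by comparing the propensity score with a uniform error. The same construction, with bounds $0$ and $1$, realizes any binary functions of $W$ as $Y_0$ and $Y_1$.

Draw types $\theta(1),\dots,\theta(N)$ independently from the table, and give an individual the type $\theta(W)$. The two populations yield two priors on models for $G$. Under these priors the expected distances of $\tau$ from $\omega$ and from $-\omega$, respectively, are at most $N^{-1/2}$.

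Given distinct sampled values of $W$, the pairs $(A,Y)$ are independent and uniform under either prior. The two laws of the sample therefore have total variation distance at most $n^2/N$. Since $|\hat\tau-\omega|+|\hat\tau+\omega|\ge2\omega$, the average of the two Bayes risks is at least $\omega(1-n^2/N)-N^{-1/2}$. Let $N\to\infty$.

*Example 3.* Let $S,T$ be independent and uniform on $\{1,\dots,N\}$, and give an individual the type $\theta(S)$. Include in the priors independent values $\rho(1),\dots,\rho(N)$, uniform on $\{1,\dots,N\}$. Set
$$M=NT+\rho(T)+\theta(S).$$
The function $Nt+\rho(t)$ is increasing. The propensity score is a non-decreasing function of $M-NT-\rho(T)$, so all signs are respected.

With probability tending to one as $N\to\infty$, there are no ties among the sampled values of $S$ or among those of $T$. Given these values and the types, the variables $\rho(T)+\theta(S)$ are then independent, and each is within $2/N$ of uniform in total variation. The distance between the two laws of the sample again tends to zero, and the same bound follows.

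### A.3. Proof of lemma 2

We use induction on $d$, simultaneously for all graphs. The case $d=0$ is trivial. Put
$$L=L_d=\lceil(8/\varepsilon^2)^d\rceil,\qquad\varepsilon'=\varepsilon^2/(512L),$$
and take $L_1,\dots,L_{d-1}$ from the induction hypothesis for $\varepsilon'$. All the $L_j$ are then bounded by a power of $2/\varepsilon$ depending only on $d$.

Write $X'=(X_1,\dots,X_{d-1})$. Let $z$ range over the values of $(Z_1,\dots,Z_{d-1})$, and $b$ over the classes of $X_d$. Strata of probability zero are omitted. Call a pair of label vectors admissible if it gives no doubly ambiguous perturbation.

*Step 1: removing the last node.* For $i<d$, put $s_i'=s_i$ if $X_i$ is not a parent of $X_d$, or if $s_i,s_d$ are signs and $X_i\to X_d$ has sign $s_is_d$. Otherwise put $s'_i={?}$. If $g$ is $s$-monotone, the quantile representation of $X_d$ shows that
$$Kg(x')=E\{g(X)\mid X'=x'\},$$
computed from the structural equation, is $s'$-monotone.

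We claim that $(s',t)$ is admissible on the first $d-1$ nodes. Suppose that $\delta$ is a doubly ambiguous perturbation for this pair. If it is already ambiguous under $s$, extend it by $\delta_d=0$. Otherwise $X_d$ has a parent $X_i$ with $\delta_i\ne0$, $s_i\ne{?}$ and $s_i'={?}$. There are two cases.

* If $s_d={?}$, choose any non-zero $\delta_d$ permitted by the edge $X_i\to X_d$.
* If $s_d\ne{?}$, that edge is unsigned or has sign $-s_is_d$. We may take $\delta_d=-s_is_d\delta_i$, so that $s_d\delta_d=-s_i\delta_i$.

In every case the extension is a doubly ambiguous perturbation for $(s,t)$. This contradiction proves the claim.

*Step 2: a function that omits the last coordinate.* Let $g$ be an $s$-monotone function of $X$, and let $\psi$ be a $t$-monotone function of $X'$ alone. We show that, for each $b$,
$$\sum_z\mathrm{pr}(z,b)\,|\mathrm{cov}(g,\psi\mid z,b)|\le4\varepsilon'.\tag{1}$$

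Let $1_b$ indicate $x_d\in b$. If $s_d={?}$, then $g1_b$ is $s$-monotone. Otherwise let $J_b$ indicate that $x_d$ lies beyond $b$ in direction $s_d$. Then $g1_b=(g1_b+J_b)-J_b$ is a difference of two $s$-monotone functions. The same applies with $g=1$. Hence $K(g1_b)$ and $K1_b$ are each a difference of two $s'$-monotone functions.

Expanding the covariances gives
$$\mathrm{pr}(z,b)\,\mathrm{cov}(g,\psi\mid z,b)=\mathrm{pr}(z)\big[\mathrm{cov}\{K(g1_b),\psi\mid z\}-E(g\mid z,b)\,\mathrm{cov}(K1_b,\psi\mid z)\big].$$
Since $0\le g\le1$, four applications of the induction hypothesis for $(s',t)$ prove (1). By symmetry, (1) also holds with the roles of $s$ and $t$ exchanged.

*Step 3: the two functions rarely both vary across the last class.* If $s_d\neq{?}$, let $f_b^+(x')$ and $f_b^-(x')$ be the supremum and infimum of $f(x',x_d)$ over $x_d\in b$. If $s_d={?}$, let them be $1$ and $0$. These functions are $s$-monotone; they are Borel because each extremum is a limit along a fixed sequence in $b$. Define $h_b^\pm$ in the same way from $h$ and $t$. With $b=Z_d$, put
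$$\alpha=f_b^+(X')-f_b^-(X'),\qquad\beta=h_b^+(X')-h_b^-(X').$$
We show that
$$E(\alpha\beta)\le L^{-1/d}.\tag{2}$$

Fix $v,w\in(0,1)$. Let $D_b$ be the set of $u\in(0,1)^d$ for which $x=\Phi(u)$ satisfies
$$x_d\in b,\qquad f_b^-(x')<v<f_b^+(x'),\qquad h_b^-(x')<w<h_b^+(x').$$
Write $|\cdot|$ for Lebesgue measure. Then $E(\alpha\beta)$ is the integral of $\sum_b|D_b|$ over $(v,w)$.

The labels $s_d,t_d$ are not both $?$, because moving $X_d$ alone is a perturbation. Thus $D_b$ is empty when $b$ is a single point, and so $|D_b|\le1/L$ for every $b$.

No line parallel to a coordinate axis meets two of the sets $D_b$. Indeed, suppose that $u\in D_b$ and $\tilde u\in D_{\tilde b}$ lie on such a line, with $b\ne\tilde b$, and let $x,\tilde x$ be their images. By Lemma 1 the signs of $\tilde x-x$ form a perturbation. It is unambiguous at one of $A$ and $Y$, say at $A$.

Consequently $x$ and $\tilde x$ agree wherever $s_i={?}$, and in particular $s_d\ne{?}$. After exchanging the two points if necessary, $s_i(\tilde x_i-x_i)\ge0$ for all other $i$. The whole interval $\tilde b$ then lies beyond $b$ in direction $s_d$. This gives the contradiction
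$$v<f_b^+(x')\le f_{\tilde b}^-(\tilde x')<v .$$

For $d=1$ this proves (2). For $d\ge2$, let $P_i$ be the projection that deletes coordinate $i$. For each $i$ the sets $P_iD_b$ are disjoint, and as projections of Borel sets they are Lebesgue measurable. The inequality of Loomis and Whitney (1949) states that $|D|^{d-1}\le\prod_i|P_iD|$. Together with the inequality of arithmetic and geometric means, it gives
$$\sum_b|D_b|\le L^{-1/d}\sum_b|D_b|^{(d-1)/d}\le L^{-1/d}\,\frac1d\sum_i\sum_b|P_iD_b|\le L^{-1/d}.$$
This proves (2).

*Step 4: conclusion.* Write $Z=(Z_1,\dots,Z_d)$. Apply (1) to the four pairs $(f_b^\pm,h_b^\pm)$ and sum over the at most $4L$ classes. This gives $E|\mathrm{cov}(\alpha,\beta\mid Z)|\le64L\varepsilon'$. By (2),
$$E\{E(\alpha\mid Z)E(\beta\mid Z)\}\le L^{-1/d}+64L\varepsilon'\le\varepsilon^2/4 .$$
Hence $E\min\{E(\alpha\mid Z),E(\beta\mid Z)\}\le\varepsilon/2$.

In stratum $(z,b)$ we have $0\le f-f_b^-\le\alpha$ and $0\le h-h_b^-\le\beta$. As $f$ and $h$ take values in $[0,1]$,
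$$|\mathrm{cov}(f,h\mid z,b)|\le\min\{E(\alpha\mid z,b),E(\beta\mid z,b)\}+|\mathrm{cov}(f,h_b^-\mid z,b)|+|\mathrm{cov}(h,f_b^-\mid z,b)| .$$
Averaging and using (1) once more, we obtain $E|\mathrm{cov}(f,h\mid Z)|\le\varepsilon/2+32L\varepsilon'\le\varepsilon$.

### A.4. Proof of theorem 2

By Theorem 1, we need only construct the estimator when there is no doubly ambiguous perturbation. We may assume $d\ge1$ and $n\ge2$. Take $L_1,\dots,L_d$ from Lemma 2, and split off two subsamples of size $m=\lfloor n/2\rfloor$.

From the first subsample, compute the quantiles of $X_j$ of orders $i/(2L_j)$, $1\le i<2L_j$. Partition the line into these points and the complementary open intervals. Each open interval has empirical probability at most $1/(2L_j)$. The empirical distribution function satisfies $\mathrm{pr}(\sup|\hat F-F|>r)\le2e^{-2mr^2}$ (Massart, 1990). Taking $r=1/(4L_j)$, we find that all the partitions are $L_j$-fine except with probability at most $2\sum_j\exp\{-m/(8L_j^2)\}$. Condition on partitions that are fine.

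The propensity score $\pi(x)$ is $s$-monotone, and $\mu_a(x)=E(Y_a\mid X=x)$ is $t$-monotone. Moreover,
$$E(Y\mid A=1,Z)=E(\mu_1\mid Z)+\frac{\mathrm{cov}(\pi,\mu_1\mid Z)}{E(\pi\mid Z)},$$
and the corresponding identity for $A=0$ uses $1-\pi$ and $\mu_0$. Put $p_z=\mathrm{pr}(Z=z)$ and $y_{az}=E(Y\mid A=a,Z=z)$. Lemma 2 gives
$$\Big|\sum_zp_z(y_{1z}-y_{0z})-\tau\Big|\le2\varepsilon/\eta .$$

Let $\hat\tau=\sum_z\hat p_z(\hat y_{1z}-\hat y_{0z})$, computed from the second subsample, with empty means set to zero. Write $p_{az}=\mathrm{pr}(A=a,Z=z)$, so that $p_{az}\ge\eta p_z$. Then
$$|\hat p_z\hat y_{az}-p_zy_{az}|\le|\hat p_z-p_z|+\eta^{-1}\big(|\hat p_{az}-p_{az}|+|\hat p_{az}\hat y_{az}-p_{az}y_{az}|\big).$$
Each absolute value on the right is the error of a sample mean of variables in $[0,1]$, and has expectation at most $m^{-1/2}$. Since always $|\hat\tau-\tau|\le2$, we have, unconditionally,
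$$E|\hat\tau-\tau|\le\frac{2\varepsilon}\eta+\frac{6\prod_j(4L_j)}{\eta\sqrt m}+4\sum_j\exp\{-m/(8L_j^2)\}.$$
Taking $\varepsilon=n^{-c}$ with $c=1/(4dk_d)$ completes the proof.

### A.5. Proof of theorem 3

(a) Retain $A$, $Y$ and their ancestors in $G^\circ$. Let $F$ consist of $A$, $Y$ and the common causes.

For a retained node $V\notin F$, Menger's theorem supplies a node other than $V$ lying on every directed path from $V$ to $\{A,Y\}$. Let $r(V)$ be the last such node. It belongs to $F$, since otherwise the same argument would supply a later one. Any node preceding $r(V)$ on one of these paths also has $r(V)$ on all its paths to $\{A,Y\}$, and so is not in $F$. Every such path from $V$ therefore meets $F$ first at $r(V)$.

The sets $K_W=\{W\}\cup\{V:r(V)=W\}$, $W\in F$, are disjoint. In $G^\circ$, a parent of a node in $K_W$ either lies in $K_W$ or is a common cause preceding $W$. Thus each common cause, and also $A$ and $Y_a$, is a function of the preceding common causes and of the errors in its own set. This is a model on a saturated graph whose covariates are the common causes. Its propensity score is an average of the original one and so lies in $[\eta,1-\eta]$.

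In this reduced graph, draw $V\to W$ whenever $V$ is an ancestor of $W$ in $G^\circ$. Leave the edge unsigned if $V$ is ambiguous for $W$, and otherwise give it the common sign of the directed paths.

These labels are valid. To see this, put the equations of $K_W$ in quantile form and fix their errors and the other common causes. If $V$ is unambiguous for $W$, it is unambiguous for every node between them. By induction along the ordering, each such node of $K_W$, and finally $W$, is monotone in $V$ with the sign of its paths.

Now take a perturbation $\delta$ of the reduced graph with source $V$, and suppose that $V$ is unambiguous for $A$. Each common cause $W$ descending from $V$, including $V$ itself, has a common sign $\sigma_W$ for its paths to $A$. Each edge $W\to W'$ among these nodes has sign $\sigma_W\sigma_{W'}$. Hence $\delta_W\sigma_W$ is constant on the support of $\delta$, and $\delta$ is unambiguous at $A$. The same argument applies if $V$ is unambiguous for $Y$. Theorem 2 now gives the result.

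(b) Suppose that $V$ is ambiguous for both $A$ and $Y$. Put $\delta_V=1$. For each other $X_j$, let $\delta_j$ be the common sign of the directed paths from $V$ to $X_j$, or zero if there are none. This is a perturbation. The ambiguity of $V$ for $A$ can arise only from an unsigned last edge or from two last edges with opposite values of $\delta_i\,\mathrm{sign}(X_i\to A)$. The same holds for $Y$. So $\delta$ is doubly ambiguous, and Theorem 1 applies.

### A.6. Proof of corollary 2

Replacing $A$ by $1-A$ if necessary, assume that the back-door paths are positive. Call two directed paths from $V$ a fork if they end at $A$ and $Y$, in either order, and share only $V$. The two paths of a fork have the same sign.

We show by backward induction along the ordering that all directed paths from a common cause $V$ to $\{A,Y\}$ have one sign. Let $\sigma$ be the sign of the paths in some fork at $V$, and let $R$ be any directed path from $V$ to $\{A,Y\}$. Among the forks $(P,Q)$ at $V$ of sign $\sigma$, choose one in which $P$ shares the longest initial segment with $R$.

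If $P=R$ we are done. Otherwise let $u$ be the last node of that segment, and let $w$ be the next node of $R$ on $P\cup Q$.

If $w\in P$, replacing the part of $P$ from $u$ to $w$ by that of $R$ gives a fork with a longer shared segment. If $w\in Q$ and $u=V$, rerouting $Q$ in the same way and exchanging the two paths does so too. In both cases one path is unchanged, so the sign remains $\sigma$, contradicting our choice.

Hence $w\in Q$ and $u\ne V$. The remainder of $P$ from $u$, together with the path that follows $R$ from $u$ to $w$ and then follows $Q$, is a fork at $u$. By induction, the remainders of $P$ and $R$ from $u$ have the same sign. Thus $R$ has sign $\sigma$, and Theorem 3(a) applies.

### A.7. Proof of theorem 4

Identify $x\in\{0,1\}^d$ with a subset of $\{1,\dots,d\}$. For the subsets $T$ of size $k$, draw independent Poisson variables $\xi_T$ with mean $\lambda=2^k\binom dk^{-1}\log2$. Let $H_\xi(x)$ indicate that $\xi_T>0$ for some $T\subseteq x$.

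Define a model $P_\xi$ by $Y_0=Y_1=H_\xi(X)$ and propensity score $\eta+(1-2\eta)H_\xi(X)$. All signs are respected. As $E(A)$ is at least as close to $1/2$ as $E(Y)$ is,
$$\Delta=(1-2\eta)\,\mathrm{var}(Y)/\mathrm{var}(A)\le1-2\eta .$$

Averaging over $\xi$ gives
$$q(x)=\mathrm{pr}\{H_\xi(x)=1\}=1-2^{-\nu(x)},\qquad \nu(x)=2^k\binom{|x|}k\Big/\binom dk .$$
Let $P_0$ be the observed law obtained by replacing $H_\xi(X)$ with a fresh Bernoulli variable of mean $q(X)$ for each individual. Under $P_0$ the propensity score and outcome regressions are
$$\pi=\eta+(1-2\eta)q,\qquad\mu_1=(1-\eta)q/\pi,\qquad\mu_0=\eta q/(1-\pi).$$
All three increase with $q$, and hence with $x$. They therefore define a model on $G_d$ with observed law $P_0$. Its effect is
$$\tau_0=(1-2\eta)\,E\frac{q(1-q)}{\pi(1-\pi)}\ge(1-2\eta)\{1-4E(q-1/2)^2\}.$$

We have $E\nu(X)=1$. For independent uniform $k$-sets $T,T'$, counting the subsets of $T$ that lie in $T'$ gives
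$$E\nu(X)^2=E\,2^{|T\cap T'|}\le\sum_j\binom kj(k/d)^j\le e^{k^2/d}\le1+2k^2/d .$$
Since $|q-1/2|\le|\nu-1|\log2$, it follows that $\tau_0\ge(1-2\eta)(1-4k^2/d)$.

It remains to compare the laws of the samples. Given covariates $X^1,\dots,X^n$, replace $\xi_T$ by a fresh independent copy in every record containing $T$ except the first. This turns the mixture of the $P_\xi^n$ into $P_0^n$. Each replacement changes its record with probability at most $2\lambda$. The total variation distance is therefore at most
$$2\lambda\binom n2\binom dk4^{-k}\le n^22^{-k}\le1/d .$$
Under $P_0^n$ we have $B\ge\tau_0$ with probability at least $1-\gamma$. The same event has probability at least $1-\gamma-1/d$ under the mixture, and hence under some $P_\xi^n$.
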